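# High-Accuracy Sample Complexity of Convex Coverage Sets in Value-Decomposable Multi-Agent Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—A platform that coordinates many agents may need a near-optimal joint policy for every preference over its objectives. Existing generative-model guarantees for this task sample every joint action, so their cost is exponential in the number of agents. We remove this cost when the optimal state-action values are additive across agents, as value decomposition networks presuppose. Let $S$ be the number of states, $d$ the sum of the agents' action counts, and $H\ge2$ the effective horizon. For two known objectives, we learn $\epsilon$-optimal policies for all preferences from $\widetilde O(Sd(d+H)H^3/\epsilon^2)$ samples, plus a term $\widetilde O(\mathrm{poly}(S,d,H)/\epsilon)$. This is minimax optimal up to logarithms for at least $H$ agents with two actions each and polynomially small $\epsilon$. For $m$ objectives, we give a polynomial bound that is logarithmic in $m$. We also prove that with logarithmically many objectives, the horizon exponent of any such bound is at least four. The results concern samples, not running time.**

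***Index Terms*—multi-objective multi-agent reinforcement learning, value decomposition, sample complexity**

## I. Introduction

A fleet of for-hire vehicles can serve passengers and sense a city at the same time, and its operator must decide how to weigh the two goals. Sun et al. [1] model this as a cooperative multi-objective Markov game. They seek its *convex coverage set (CCS)*, which holds an optimal policy for each preference. Their Theorem 5 states that, with $m$ objectives and joint action space $\mathcal A$, it suffices to draw $\widetilde O(mH^3\log|\mathcal A|/\epsilon^2)$ transitions at each of the $S|\mathcal A|$ state-action pairs.

Wang [3] recently showed that the minimax total is $\widetilde\Theta(S|\mathcal A|H^3\min\{S,\log(em)\}/\epsilon^2)$. For unrestricted games, only logarithms are thus left to gain. However, $|\mathcal A|$ is exponential in the size of the fleet. Neither bound uses the premise of the network in [1], namely that optimal values are sums of per-agent terms. We therefore ask *how many samples a CCS requires when this premise holds and nothing else is assumed about the transitions*.

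The first difficulty is that *only optimal values decompose*. Bellman backups of other functions need not, so fitting them by additive functions can amplify errors. We instead give each unsampled action a *surrogate* next-state distribution, at which Bellman residuals can be inferred from a small *core* of sampled pairs.

A second difficulty is that *accurate values do not give an equally accurate policy*. An unsampled action may return to its own state and repeat a small mistake $H$ times. We handle this by running exponential weights at each state, with surrogates that agree on average with the true dynamics of the current action distribution.

Finally, this search is adaptive, and *resampling the core at each step of value iteration would cost another factor $H$*. We split the regression estimate into a part that is local to each state and a global part of rank $S$. Only the global part is resampled, and the core is chosen to make this cheap.

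Our contributions, all for value-decomposable games, are as follows.

- For two objectives, the setting of the CCS in [1], we replace the leading term $S|\mathcal A|H^3/\epsilon^2$ of [1, 3] by $Sd(d+H)H^3/\epsilon^2$, at the price of a polynomial term of order $1/\epsilon$ (Theorem 2).
- We prove a matching lower bound for $N\ge H$ agents with two actions each. At high accuracy, the minimax rate is then $\widetilde\Theta(SN^2H^3/\epsilon^2)$, whereas [3] gives $\widetilde O(S2^NH^3/\epsilon^2)$ (Corollary 1).
- For general $m$, we give a polynomial bound with horizon exponent six (Theorem 1), and show that exponent three is unattainable (Theorem 3).

## II. Preliminaries

### A. System Overview

There are $N$ agents and a set $\mathcal S$ of $S$ states. Agent $i$ has a finite action set $\mathcal A_i$. We write $\mathcal A=\prod_i\mathcal A_i$ and $d=\sum_i|\mathcal A_i|$, so that $N\le d$ and $\log|\mathcal A|\le d$. Policies may use the global state.

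Let $\mathcal P$ be the set of distributions on $\mathcal S$. A pair $z=(s,a)$ has a known reward $\mathbf r(z)\in[0,1]^m$ and an unknown next-state distribution $P_z\in\mathcal P$. One *sample* is an independent draw from $P_z$ at an adaptively chosen $z$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The notation $\widetilde O$ hides powers of $\log(SdH/(\epsilon\delta))$, where $\delta$ is the failure probability.

### B. Problem Description

A preference $w$ lies in the probability simplex $\Omega\subset\mathbb R^m$ and induces the reward $r_w=w^\top\mathbf r$. Let $Q_w,V_w$ be its optimal values, $Q_w^\pi,V_w^\pi$ the values of a policy $\pi$, and $g_w(s,a)=V_w(s)-Q_w(s,a)$ the gap. By telescoping, the *loss* of any policy is

$$V_w(s)-V_w^\pi(s)=\mathbb E_s^\pi\sum_{t\ge0}\gamma^tg_w(z_t).\tag{1}$$

**Definition 1** ($\epsilon$-CCS)**.** *An $\epsilon$-CCS assigns a stationary policy $\pi_w$ to each $w\in\Omega$, such that $Q_w(z)-Q_w^{\pi_w}(z)\le\epsilon$ for all $z$ and $w$.*

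This is the criterion of Theorem 5 in [1]. It holds whenever all losses are at most $\epsilon$. Sampling must end before any preference is queried.

## III. Formulation

Let $\mathcal F$ be the linear space of functions $q(s,a)=\sum_iq_i(s,a_i)$.

**Definition 2** (Value-Decomposable Game)**.** *A game is value-decomposable if $Q_w\in\mathcal F$ for every $w\in\Omega$.*

The mixing network of [1] adds the agents' outputs with weights that do not depend on the actions. Hence, with observations counted as part of the state, every game whose optimal values it can represent is value-decomposable. Independent agents with additive rewards give one example, but coupled dynamics are allowed.

Let $\phi(a)\in\{0,1\}^d$ concatenate the indicator vectors of the individual actions. Every $q\in\mathcal F$ can be written as $q(s,a)=\phi(a)^\top\theta_s$ with $\|\theta_s\|_\infty\le2\|q\|_\infty$. To see this, fix $a^0$ and give action $a_i$ of agent $i$ the coefficient $q(s,(a_i,a^0_{-i}))-(1-1/N)q(s,a^0)$.

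Put $D=S(d+1)$. For $p\in\mathcal P$, the *feature* $\psi(z,p)\in\mathbb R^{Sd}\times\mathbb R^S$ has $\phi(a)$ in block $s$ of its first component, zeros in the other blocks, and $-\gamma p$ as its second component. Thus $\|\psi(z,p)\|_2^2\le D$. For $v\in\mathbb R^S$, the vector $e=(\theta,v)$ satisfies

$$\psi(z,p)^\top e=q(z)-\gamma pv,\qquad \|e\|_2\le2\sqrt D\max\{\|q\|_\infty,\|v\|_\infty\}.\tag{2}$$

## IV. Solution Method

### A. Method Overview

Algorithm 1 learns the values for all preferences. Algorithm 2 starts from a coarse run of Algorithm 1, builds short lists of joint actions, and plans within these lists.

Both maintain a core, which is a sequence of pairs $z_j$, possibly repeated, with features $\psi_j$ and weights $\omega_j\in(0,1]$. Put $\Lambda=\lambda I+\sum_j\omega_j\psi_j\psi_j^\top$. The *coefficients* of a vector $\psi$ are $\alpha_j=\omega_j\psi_j^\top\Lambda^{-1}\psi$. Since $\psi-\sum_j\alpha_j\psi_j=\lambda\Lambda^{-1}\psi$, we have

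$$\sum_j\frac{\alpha_j^2}{\omega_j}\le\|\psi\|_{\Lambda^{-1}}^2,\qquad \Big|\psi^\top e-\sum_j\alpha_j\psi_j^\top e\Big|\le\sqrt\lambda\,\|\psi\|_{\Lambda^{-1}}\|e\|_2.\tag{3}$$

The proofs of the lemmas and theorems below are in the appendix.

### B. Value Learning Algorithm

**Algorithm 1: Value Learning**

1. Start with an empty core. Use weights $\omega_j=1$ and $\lambda=1/(64DH^2)$.
2. While some $z$ has $\|\psi(z,p)\|_{\Lambda^{-1}}>1$ for *every* $p\in\mathcal P$, append it as $z_j$. Draw $K_0$ new samples there, with empirical distribution $\bar P_j$, and set $\psi_j=\psi(z_j,\bar P_j)$.
3. For each $z$, choose $p_z\in\mathcal P$ with $\|\psi(z,p_z)\|_{\Lambda^{-1}}\le1$. Let $\alpha_j(z)$ be the coefficients of $\psi(z,p_z)$.
4. Draw $K_1$ new samples at each $z_j$, with empirical distribution $\widehat P_j$.
5. For a query $w$, write $V_Q=\max_aQ(\cdot,a)$ and return a minimizer $\widehat Q_w$, over $Q\in\mathcal F$ with $0\le Q\le H$, of
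$$\max_z\Big|\sum_j\alpha_j(z)\big(Q(z_j)-r_w(z_j)-\gamma\widehat P_jV_Q\big)\Big|.$$

Line 2 samples a pair only if every possible outcome would be informative. The surrogate $p_z$ in line 3 need not resemble $P_z$. The sizes $K_0,K_1$ are set in Section VIII.

**Theorem 1.** *In a value-decomposable game with $m$ objectives, for $\epsilon,\delta\in(0,1]$, Algorithm 1 uses*

$$\widetilde O\big(Sd^2H^4\log(2m)/\epsilon^2+S^2d^2H^2\big)$$

*samples and achieves $\sup_w\|\widehat Q_w-Q_w\|_\infty\le\epsilon$ with probability at least $1-\delta$. When it is run at accuracy $\epsilon/(2H)$, its greedy policies form an $\epsilon$-CCS, and $H^4$ becomes $H^6$ in the bound.*

### C. Policy Learning Algorithm

*1) Parameters:* Now let $m=2$. Let $\Omega_0$ be a grid of $O(H/\epsilon)$ preferences whose first coordinates have spacing at most $\epsilon/H$. For a large absolute constant $C_0$, set

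$$\iota=C_0\log\frac{2SdH}{\epsilon\delta},\qquad \rho^2=d\iota,\qquad \epsilon_0=\min\{1,\sqrt H\epsilon\},\qquad \beta=\frac{\rho^2H}{\epsilon},$$

$$T=\lceil2H\log H\rceil,\qquad R=\lceil324\rho^2H^3\rceil,\qquad \eta=\beta/R,\qquad M=\lceil4SH^4\iota\rceil.$$

Let $K$ be the least multiple of $TR$ with $K\ge\beta H^2\iota^2/\epsilon$, and set

$$\lambda=\frac1{16DK\epsilon_0^2},\qquad \bar n=S(d+T)\iota,\qquad \tau=\min\Big\{H^{-3},\frac1{2\epsilon_0\sqrt{\bar nK}}\Big\}.$$

Let $\widehat Q_w$ be the output of Algorithm 1 at accuracy $\epsilon_0$ and failure probability $\delta/2$. Define $\widehat V_w=\max_a\widehat Q_w(\cdot,a)$, the estimated gap $\widehat g_w=\widehat V_w-\widehat Q_w$, and the candidate sets $\mathcal A_{s,w}=\{a:\widehat g_w(s,a)\le2\epsilon_0\}$.

*2) Experience Collection:* To *probe* $z$ is to form an empirical distribution $\bar P_z$ from $K_2=\lceil4S\rho^2/\tau^2\rceil$ samples. This is done at most once per pair. A probed pair has

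$$\psi_z=\psi(z,\bar P_z),\qquad \sigma_z^2=H+\max_{w\in\Omega_0}\mathrm{Var}_{\bar P_z}(\gamma\widehat V_w).$$

If it joins the core, it has feature $\psi_z$ and weight $\sigma_z^{-2}$. A further batch of samples at $z_j$, with empirical distribution $\widehat P_j$, gives for each $w$ the residual

$$Y_j=r_w(z_j)+\gamma\widehat P_j\widehat V_w-\widehat Q_w(z_j).$$

*3) Split Regression:* Let $\Sigma$ be the leading $Sd\times Sd$ block of $\Lambda$. It is block diagonal, with one $d\times d$ block $\Sigma_s$ per state. Put $B=\mathrm{diag}(\Sigma^{-1},0)$ and $W=\Lambda^{-1}-B$. From $B\Lambda B=B$ we get $W\Lambda W=W$, so $W\succeq0$. Define

$$\ell(z,p)=\psi(z,p)^\top(B+TW)\psi(z,p),\qquad b(z,p)=\min\{\beta\ell(z,p)/K,\ \epsilon_0\}.$$

A probed pair is *covered* if $\ell(z,\bar P_z)\le\sigma_z^2$. The factor $T$ compensates for estimating the $W$-part from only $K/T$ samples per core pair in each sweep.

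**Algorithm 2: Policy Learning**

1. Compute $\widehat Q$. Start a new empty core and empty lists $\mathcal L_{s,w}$. Set $u_{0,w}\equiv\epsilon_0$.
2. For each sweep $h=1,\dots,T$, run lines 3–6 for rounds $t=1,\dots,R$, and then line 7. All $(s,w)\in\mathcal S\times\Omega_0$ proceed together and share the core and its samples.
3. Let $\pi_t(a)\propto\exp(\eta\sum_{t'<t}G_{t'}(a))$ on $\mathcal A_{s,w}$, using the gains of the current sweep.
4. For each $(s,w)$, draw $M$ actions from $\pi_t$ and probe the resulting pairs. If any is uncovered, append one uncovered pair to the core, store a new batch of $K$ samples for it, and restart this line. Otherwise add the drawn actions to $\mathcal L_{s,w}$, and let $\widetilde\pi_t$ be their empirical distribution.
5. Choose surrogates $p_a\in\mathcal P$ that minimize $\sum_a\pi_t(a)b((s,a),p_a)$ subject to
$$\Big\|\sum_a\pi_t(a)p_a-\sum_a\widetilde\pi_t(a)\bar P_{s,a}\Big\|_1\le H^{-2}.$$
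Write $b_t(a)=b((s,a),p_a)$.
6. Draw $K/(TR)$ fresh samples at each core pair and form
$$\widehat e=B\sum_j\omega_j\psi_jY_j^{\rm stored}+W\sum_j\omega_j\psi_jY_j^{\rm fresh}.$$
If $b_t(a)=\epsilon_0$, set $G_t(a)=2\epsilon_0$. Otherwise, with $z=(s,a)$, set
$$G_t(a)=-\widehat g_w(z)+\psi(z,p_a)^\top\widehat e+\gamma p_au_{h-1,w}+2b_t(a).$$
7. With $Z=\sum_{a\in\mathcal A_{s,w}}\exp(\eta\sum_{t\le R}G_t(a))$, let $u_{h,w}(s)$ be $\beta^{-1}\log Z+8\epsilon/H$ clipped to $[-\epsilon_0,\epsilon_0]$.
8. After all sweeps, draw $K$ fresh samples at each core pair and form $\widehat e=\Lambda^{-1}\sum_j\omega_j\psi_jY_j$. For $w\in\Omega_0$, return an optimal deterministic stationary policy of the MDP with action sets $\mathcal L_{s,w}$, transitions $\bar P$, and rewards $\widetilde r(z)=-\widehat g_w(z)+\psi_z^\top\widehat e$. For other $w$, use the nearest grid point.

Line 5 is always feasible, since all $p_a$ may equal the target average.

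### D. Convergence Analysis

The same regression weights must serve every preference. With two objectives, taking the worst preference at every step costs only logarithms.

**Lemma 1.** *Let $m=2$ and $\nu(z)=\sup_w\mathrm{Var}_{P_z}(\gamma V_w)$. For every policy and initial state,*

$$\mathbb E\sum_t\gamma^t\nu(z_t)\le4(\lceil\log_2H\rceil+2)^2H^2.$$

Next, the extra accuracy demanded of the $W$-part enlarges the core only additively.

**Lemma 2.** *The core of Algorithm 2 never has more than $\bar n=S(d+T)\iota$ entries.*

The sweeps then find enough actions to support a good policy.

**Lemma 3.** *In a value-decomposable game with $m=2$, the following holds with probability at least $1-3\delta/4$. For each $w\in\Omega_0$, some policy that uses only the lists $\mathcal L_{s,w}$ has loss at most $47\epsilon$ at every state.*

### E. Sample Complexity Analysis

We can now state the main result.

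**Theorem 2.** *In a value-decomposable game with two objectives, let $\epsilon,\delta\in(0,1]$. With probability at least $1-\delta$, Algorithm 2 run at accuracy $\epsilon/67$ returns an $\epsilon$-CCS of deterministic stationary policies. The number of samples is*

$$\widetilde O\left(\frac{Sd(d+H)H^3}{\epsilon^2}+\frac{S^5d^4H^{15}}{\epsilon}\right).$$

Thus, heavy sampling is needed at only $\widetilde O(S(d+H))$ pairs, rather than at all $S|\mathcal A|$. The second term is dominated by the probes, and we have not optimized its exponents.

## V. Lower Bounds

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $S\ge3$, and let each of $N$ agents have two actions. Suppose that an algorithm draws at most $n$ samples and returns an $\epsilon$-CCS, possibly of randomized policies, with probability at least $0.9$ on every value-decomposable game with these parameters.*

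*(a) For every $m\ge1$ and $\epsilon\le1/640$, we have $n\ge cSN^2H^3/\epsilon^2$.*

*(b) For even $m\le N$ and $\epsilon\le1/(640m)$, we have $n\ge c\min\{2^{m/2},\ SN^2H^4/\epsilon^2\}$.*

Setting $d=2N$ in Theorem 2 and comparing with part (a) gives the rate.

**Corollary 1.** *For value-decomposable games with two objectives, $S\ge3$, $N\ge H$ agents with two actions each, and $\epsilon\le S^{-4}N^{-2}H^{-12}$, the minimax sample complexity of an $\epsilon$-CCS at confidence $0.9$ is $\widetilde\Theta(SN^2H^3/\epsilon^2)$.*

Part (b) shows that Theorem 2 cannot hold for all $m$, even with an extra factor $\mathrm{poly}(m)$ and any polynomial in its second term. To see this, take $S=3$, $N=H$, $\epsilon=H^{-C}$ for a large constant $C$, and $m$ a large multiple of $\log H$. In contrast, the horizon exponent is three for every $m$ when all joint actions are sampled [3].

## VI. Related Work

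For a single reward, [6, 7] establish the cubic horizon dependence under a generative model. For many preferences, [2] gives a value-estimation bound linear in $m$, [1] states its counterpart for cooperative games, and [3] obtains the near-minimax policy bound. All of these scale with $|\mathcal A|$. The chaining step in Theorem 1 follows [3]. Lemma 1 builds on the total variance argument of [6], and on the idea in [3] of applying it to differences of optimal values.

Additive value decomposition was introduced in [8], and [9] analyzes fitted Q-iteration with it. Guarantees that avoid the number of actions are known for linear transitions [10], and when the values of all policies are linear [5, 11, 12]. Definition 2 implies neither condition. The closest model is the linear $Q^*/V^*$ class of [4], which contains ours for a fixed preference and gives a polynomial bound for one reward in episodic problems. Identity (2) is their observation. Our contribution is the optimal leading term, uniformly over preferences, and the separation in Theorem 3(b).

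We also borrow core sets with uncertainty checks [5, 11, 12], variance-weighted regression [13], self-normalized bounds [14], and the Schur-complement criterion of optimal design [15]. Exponential weights with regression estimates appear in [16], and per-state online learning within value iteration appears in [17]. Theorem 3(a) combines the self-loop instance of [6] with the hypercube argument for linear bandits [18]. To our knowledge, the surrogates and the stored/fresh split are new.

## VII. Conclusion

Additivity of the optimal values removes the joint action space from the sample complexity of a CCS. For two objectives and large teams with binary actions, we determined the high-accuracy rate up to logarithms. We have not shown tightness when $d<H$, for large individual action sets, or at moderate accuracy. For many objectives, the horizon exponent lies between four and six. Both algorithms assume exact decomposability and may take exponential time.

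## Appendix

## VIII. Proof of Theorem 1

*Core size.* Each appended feature at least doubles $\det\Lambda$. A core of size $n$ therefore satisfies $2^n\le(1+nD/\lambda)^D$, so $n\le n_1=O(D\log(DH))$. Set

$$n_*=n_1+S+\log(3/\delta),\qquad J=\lceil\log_2n_*\rceil,\qquad L=\log(2S|\mathcal A|)\log(2m)+\log(6J/\delta).$$

Take $K_0=\lceil256H^2n_*\rceil$ and $K_1=K_0+\lceil CJ^2LH^4/\epsilon^2\rceil$ for a large constant $C$. The total $n_1(K_0+K_1)$ is as claimed.

*Empirical transitions.* Let $(\widetilde P_j,k)$ denote either $(\bar P_j,K_0)$ or $(\widehat P_j,K_1)$. For a sign vector $v$, the variable $X_j=(\widetilde P_j-P_{z_j})v$ is conditionally sub-Gaussian with variance proxy $1/k$. Hence $\mathbb E[e^{kX_j^2/4}\mid\text{past}]\le\sqrt2$. We apply Markov's inequality to the product, take a union bound over sign vectors, and extend to all $v$ by convexity. With probability at least $1-\delta/3$ in each of the two cases,

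$$\Big(\sum_j\big((\widetilde P_j-P_{z_j})v\big)^2\Big)^{1/2}\le2\sqrt{n_*/k}\,\|v\|_\infty\le\frac{\|v\|_\infty}{8H}\quad\text{for all }v.\tag{4}$$

*Uniformity in $w$.* Condition on lines 1–3, and put $X_z(f)=\sum_j\alpha_j(z)(\widehat P_j-P_{z_j})f$. By (3), $\|\alpha(z)\|_2\le1$. For fixed $f$, the variable $X_z(f)$ is thus sub-Gaussian with proxy $\|f\|_\infty^2/K_1$.

By Hoeffding's inequality, an average of $O(4^i\log(2S|\mathcal A|))$ objectives drawn from $w$ is uniformly within $2^{-i}$ of $r_w$ with positive probability. So each $w$ has an approximant $w_i$ with $\|r_w-r_{w_i}\|_\infty\le2^{-i}$, taken from a fixed set of log-cardinality $O(4^iL)$. Write

$$V_w=V_{w_0}+\sum_{i=1}^J(V_{w_i}-V_{w_{i-1}})+(V_w-V_{w_J}).$$

The $i$-th increment has norm at most $3H2^{-i}$. By a union bound, with probability at least $1-\delta/3$, each of the first $J+1$ terms contributes $O(H\sqrt{L/K_1})$ to $X_z(V_w)$, for all $z$ and $w$. By (4), the last contributes at most $2H/\sqrt{K_1}$. Hence $\sup_{z,w}|X_z(V_w)|\le\zeta:=\epsilon/(4H)$.

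*Contraction.* The function $Q_w$ is feasible in line 5, with objective at most $\zeta$. Let $q=\widehat Q_w-Q_w\in\mathcal F$ and $v=V_{\widehat Q_w}-V_w$, so that $\|v\|_\infty\le\|q\|_\infty$. Then

$$\Big|\sum_j\alpha_j(z)\big(q(z_j)-\gamma\widehat P_jv\big)\Big|\le2\zeta.$$

By (4), replacing $\widehat P_j$ by $\bar P_j$ changes the sum by at most $\|q\|_\infty/(4H)$. By (2) and (3), the new sum is within $\|q\|_\infty/(4H)$ of $q(z)-\gamma p_zv$. Since $p_z$ is a distribution,

$$\|q\|_\infty\le\gamma\|q\|_\infty+2\zeta+\frac{\|q\|_\infty}{2H}.$$

Thus $\|q\|_\infty\le4H\zeta=\epsilon$. Greedy actions have gap at most $2\|q\|_\infty$, and (1) gives the policy claim. □

## IX. Proof of Lemma 1

Write $V_x$ for $V_{(x,1-x)}$, so that $\|V_x-V_y\|_\infty\le H|x-y|$. The *total* of a function of $z$ will mean its expected discounted sum along the trajectory. For any $f$ and $z=(s,a)$,

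$$\mathrm{Var}_{P_z}(\gamma f)\le\big[\gamma P_zf^2-f(s)^2\big]+2\|f\|_\infty|f(s)-\gamma P_zf|.$$

The total of the bracket is $-f(s_0)^2\le0$. The quantity $V_x(s)-\gamma P_zV_x$ is nonnegative, and its total is $V_x(s_0)\le H$. So the total variance is at most $2H^2$ for $f=V_0$, and at most $4H^2|x-y|$ for $f=V_x-V_y$.

Let $I=\lceil\log_2H\rceil$ and $f_{i,k}=V_{k2^{-i}}-V_{(k-1)2^{-i}}$ for $1\le k\le2^i$. By binary expansion, $V_x$ is the sum of $V_0$, at most one $f_{i,k}$ for each $1\le i\le I$, and a remainder of norm at most $1$. Cauchy–Schwarz gives

$$\nu(z)\le(I+2)\Big[\mathrm{Var}_{P_z}(\gamma V_0)+\sum_{i=1}^I\sum_k\mathrm{Var}_{P_z}(\gamma f_{i,k})+1\Big].$$

The total is at most $(I+2)(2H^2+4IH^2+H)\le4(I+2)^2H^2$. □

## X. Proof of Lemma 2

We have $K\epsilon_0^2=O(\rho^2\iota^2H^4)$. Hence $T,R,\bar n,|\Omega_0|$ and $1/\lambda$ are bounded by fixed powers of $2SdH\iota/\epsilon$. For large $C_0$, each fixed product of these quantities and $D$ that occurs below has logarithm at most $\iota/10$.

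Let $\Gamma$ be the $S\times S$ Schur complement of $\Sigma$ in $\Lambda$, so that $\det\Gamma=\det\Lambda/\det\Sigma$. Consider

$$\Phi=\det(\Sigma/\lambda)\,\big(\det(\Gamma/\lambda)\big)^T,$$

which starts at $1$. Suppose that an uncovered pair $z$ is appended, and put $x=\psi_z^\top B\psi_z/\sigma_z^2$ and $y=\psi_z^\top W\psi_z/\sigma_z^2$. Then $x+Ty>1$. The determinants of $\Sigma$ and $\Lambda$ are multiplied by $1+x$ and $1+x+y$. Hence $\Phi$ is multiplied by

$$(1+x)\Big(1+\frac y{1+x}\Big)^T\ge1+x+Ty>2.$$

After $n$ additions, all eigenvalues of $\Sigma$ and $\Gamma$ are at most $\lambda+nD$. Therefore $n\log2\le S(d+T)\log(1+nD/\lambda)$. This fails at $n=\lceil\bar n\rceil$, so that size is never reached. □

## XI. Proof of Lemma 3

We repeatedly use the following consequence of $e^x\le1+x+x^2$ for $|x|\le1$. For independent centered variables with $|X_i|\le1$,

$$\mathbb E\exp\Big(\sum_iX_i\Big)\le\exp\Big(\sum_i\mathbb EX_i^2\Big).\tag{5}$$

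*Step 1: Conditioning.* We may draw $\bar P_z$ for all $z$ in advance and reveal it when $z$ is probed. For each $z$,

$$\Pr(\|\bar P_z-P_z\|_1>\tau)\le2^Se^{-K_2\tau^2/2}\le e^{-d\iota}.$$

There are at most $Se^d$ pairs. So all of them are accurate, except with probability $Se^{1-\iota}\le\delta/8$. We condition on such a $\bar P$ and on a successful run of Algorithm 1.

Each further event in this proof fails with probability $O(e^{-\iota/2})$, and there are $O((TR+\bar n)S|\Omega_0|)$ of them. Their total failure probability is at most $\delta/8$.

For a function with values in $[0,H]$, the variances under $P_z$ and $\bar P_z$ differ by at most $H^2\tau\le1$. Since $\|\widehat V_w-V_w\|_\infty\le1$, we get for $w\in\Omega_0$

$$\mathrm{Var}_{P_z}(\gamma\widehat V_w)\le\sigma_z^2,\qquad H\le\sigma_z^2\le\min\{H^2,\ 3H+2\nu(z)\}.$$

Put $c(z)=\beta\sigma_z^2/K\le\epsilon\sigma_z^2/(H\iota)^2$. By Lemma 1, for every policy and initial state,

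$$c(z)\le\epsilon,\qquad \mathbb E\sum_t\gamma^tc(z_t)\le\epsilon.\tag{6}$$

Fix $w\in\Omega_0$ and drop it from the notation. Let $q=Q-\widehat Q\in\mathcal F$ and $v=V-\widehat V$, both of norm at most $\epsilon_0$. Let $e$ be their vector in (2). Then

$$-\widehat g(z)+\psi(z,p)^\top e=v(s)-g(z)-\gamma pv.\tag{7}$$

Every optimal action is a candidate, and every candidate has $g\le4\epsilon_0$.

*Step 2: Bias.* Write $Y_j=y_j+\xi_j$, where $y_j=q(z_j)-\gamma P_{z_j}v$. The noise $\xi_j$ is an average of independent centered terms, each bounded by $H$ and of variance at most $1/\omega_j$. Also, $|y_j-\psi_j^\top e|\le\tau\epsilon_0$. By (2) and (3), any $\psi$ and its coefficients satisfy

$$\Big|\sum_j\alpha_jy_j-\psi^\top e\Big|\le\|\psi\|_{\Lambda^{-1}}\big(2\sqrt{\lambda D}+\sqrt{\bar n}\,\tau\big)\epsilon_0\le\frac{\|\psi\|_{\Lambda^{-1}}}{\sqrt K}.\tag{8}$$

*Step 3: Stored noise.* Fix $s$ and let $X=\sqrt K\sum_{j:s_j=s}\omega_j\phi(a_j)\xi_j^{\rm stored}\in\mathbb R^d$. We claim that $\|X\|_{\Sigma_s^{-1}}\le4\rho$ at all times.

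Fix $x\in\mathbb R^d$, and stop just before an addition would make $\|x\|_{\Sigma_s}>2\rho$. This is known before the new batch is drawn. Until then, each sample contributes at most $2\rho\sqrt{H/K}\le1$ in absolute value to $x^\top X$. By (5), $\exp(x^\top X-\|x\|_{\Sigma_s}^2)$ is a supermartingale. Ville's inequality shows that, except with probability $e^{-\rho^2}$,

$$x^\top X\le\|x\|_{\Sigma_s}^2+\rho^2\quad\text{whenever }\|x\|_{\Sigma_s}\le2\rho.$$

Apply this to a net of the Euclidean ball of radius $\rho/\sqrt\lambda$, with mesh $\rho/(4\sqrt{\lambda+\bar nD})$. Such a net needs at most $(1+8\sqrt{1+\bar nD/\lambda})^d\le e^{\rho^2/2}$ points. If $X\ne0$, one of them is within $\rho/4$ of $\rho\Sigma_s^{-1}X/\|X\|_{\Sigma_s^{-1}}$ in the $\Sigma_s$-norm. Thus $\frac34\rho\|X\|_{\Sigma_s^{-1}}\le\frac{41}{16}\rho^2$, which proves the claim.

Now let $\psi=\psi((s,a),p_a)$ and $\ell=\ell((s,a),p_a)$, for an action with $b_t(a)<\epsilon_0$. Both $\psi^\top B\psi$ and $\|\psi\|_{\Lambda^{-1}}^2$ are at most $\ell$. So the bias and the stored noise together change $\psi^\top\widehat e$ by at most

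$$5\rho\sqrt{\ell/K}\le\frac{\beta\ell}K+\frac{25\rho^2}{4\beta}\le b_t(a)+\frac{7\epsilon}H.\tag{9}$$

*Step 4: Fresh noise.* Write $G_t(a)=\mu_t(a)+\zeta_t(a)$. Here $\zeta_t(a)=\sum_j\omega_j(\psi^\top W\psi_j)\xi_j^{\rm fresh}$ if $b_t(a)<\epsilon_0$, and $\zeta_t(a)=0$ otherwise. The quantities $\pi_t,\mu_t,b_t$ are determined before the fresh batch is drawn.

In the first case,

$$\sum_j\omega_j(\psi^\top W\psi_j)^2\le\psi^\top W\Lambda W\psi=\psi^\top W\psi\le\ell/T.$$

One sample therefore contributes at most

$$\frac{\beta T}K\sqrt{\frac{H\ell}T}=\sqrt{\frac{HT\beta}K\,b_t(a)}\le1$$

in absolute value to $\eta\zeta_t(a)$. The variance of $\eta\zeta_t(a)$ is at most $\eta^2R\ell/K=\eta b_t(a)$. In both cases, (5) gives

$$\mathbb E\big[e^{\pm\eta\zeta_t(a)}\mid\text{past}\big]\le e^{\eta b_t(a)}.$$

Fix an optimal action $a^*$ at $s$, and let $Z_t$ be the sum of the exponential weights after round $t$. Then

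$$\exp\Big(-\eta\sum_{t'\le t}(\zeta_{t'}+b_{t'})(a^*)\Big)\qquad\text{and}\qquad \frac{Z_t}{\prod_{t'\le t}\sum_a\pi_{t'}(a)e^{\eta(\mu_{t'}+b_{t'})(a)}}$$

are supermartingales. As $\log Z_0\le d\le\rho^2$, Markov's inequality gives, except with probability $2e^{-\rho^2}$,

$$\eta\sum_t(\mu_t-b_t)(a^*)-\rho^2\le\log Z\le2\rho^2+\sum_t\log\sum_a\pi_t(a)e^{\eta(\mu_t+b_t)(a)}.\tag{10}$$

*Step 5: Sampled actions.* Line 4 makes at most $TR+\bar n$ attempts. We apply Hoeffding's inequality to each attempt, with the core as it stands before the draw. For the transitions, we also take a union bound over sign vectors. The averages under $\pi_t$ and under the empirical distribution then differ by at most

- $H^{-2}$ in $\ell_1$-norm for $\bar P_z$,
- $4\epsilon_0H^{-2}$ for $g(z)$, and
- $\epsilon_0H^{-2}$ for $b(z,\bar P_z)$.

The accepted attempt leaves the core unchanged, and all its pairs are covered. Hence $p_a=\bar P_{s,a}$ is feasible in line 5. Since $\epsilon_0H^{-2}\le\epsilon/H$, the minimizer satisfies

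$$\mathbb E_{\pi_t}b_t\le\mathbb E_{\widetilde\pi_t}c+\epsilon/H.\tag{11}$$

*Step 6: Induction over sweeps.* Let $\Delta_h=u_h-v\le2\epsilon_0$. We have $\Delta_0\ge0$. Assume that $\Delta_{h-1}\ge0$. We claim that

$$(\mu_t-b_t)(a^*)\ge v(s)-7\epsilon/H,$$

$$(\mu_t+b_t)(a)\le f_t(a):=v(s)-g(s,a)+\gamma p_a\Delta_{h-1}+8b_t(a)+7\epsilon/H.$$

For actions with $b_t<\epsilon_0$, these follow from (7), (9), and $p_a\Delta_{h-1}\ge0$. For the others, they follow from $\mu_t=2\epsilon_0$, $|v|\le\epsilon_0$, and $g\le4\epsilon_0$.

The left side of (10) now gives $\beta^{-1}\log Z+8\epsilon/H\ge v(s)$. Thus $\Delta_h\ge0$, and the clipping in line 7 does not increase the value.

For the right side, note that $|f_t|\le18\epsilon_0$ and $324\eta\epsilon_0^2\le\epsilon/H$. In particular $|\eta f_t|\le1$, so

$$\log\mathbb E_{\pi_t}e^{\eta f_t}\le\eta\,\mathbb E_{\pi_t}f_t+\eta\epsilon/H.$$

It follows that

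$$\Delta_h(s)\le\frac1R\sum_t\mathbb E_{a\sim\pi_t}\big[-g(s,a)+\gamma p_a\Delta_{h-1}+8b_t(a)\big]+\frac{18\epsilon}H.$$

Let $\bar\pi_h(\cdot|s)=R^{-1}\sum_t\widetilde\pi_t$, which is supported on $\mathcal L_{s,w}$. We pass to $\bar\pi_h$ in each of the three terms. The gap term costs $4\epsilon/H$ by Step 5. The transition term costs $2\epsilon_0(H^{-2}+\tau)\le4\epsilon/H$ by the constraint in line 5. The bonus term costs $8\epsilon/H$ by (11). Hence

$$0\le\Delta_h(s)\le\mathbb E_{a\sim\bar\pi_h}\big[-g(s,a)+8c(s,a)+\gamma P_{s,a}\Delta_{h-1}\big]+\frac{34\epsilon}H.\tag{12}$$

Consider the policy that plays $\bar\pi_T,\dots,\bar\pi_1$ in order and then keeps playing $\bar\pi_1$. Unroll (12), using (6) and $\gamma^T\le H^{-2}$. The first $T$ discounted gaps have expected sum at most $8\epsilon+34\epsilon+2\epsilon_0H^{-2}\le43\epsilon$. The remaining ones add at most $4\epsilon_0H\gamma^T\le4\epsilon$. Equation (1) completes the proof. □

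## XII. Proof of Theorem 2

We analyze the algorithm with parameter $\epsilon$, on the events of Section XI, and show that its loss is at most $67\epsilon$.

*Reward estimates.* A listed pair $z$ was covered when it was listed, and $\Lambda$ only grows. Hence $\|\psi_z\|_{\Lambda^{-1}}\le\sigma_z$ in line 8. The core and the lists are fixed before the last batch is drawn.

Apply (5) to $\pm(\rho\sqrt K/\sigma_z)\sum_j\alpha_j\xi_j$. By (3), its variance is at most $\rho^2$, and each sample contributes at most $\rho\sqrt{H/K}\le1$. So $|\sum_j\alpha_j\xi_j|\le2\rho\sigma_z/\sqrt K$, except with probability $2e^{-\rho^2}$. A union bound over $z$ and $w\in\Omega_0$ costs at most $\delta/4$. Together with (7) and (8), this gives

$$\big|\widetilde r(z)+g(z)-v(s)+\gamma\bar P_zv\big|\le\frac{3\rho\sigma_z}{\sqrt K}\le c(z)+\frac{3\epsilon}H.$$

*Planning.* Let $\pi$ be any policy on the lists, and let $\widetilde V^\pi$ be its value under $(\bar P,\widetilde r)$. The terms $v(s)-\gamma\bar P_zv$ telescope under $\bar P$. Replacing $\bar P$ by $P$ changes the expected discounted sum of a function bounded by $F$ by at most $F\tau\sum_tt\gamma^t\le F/H$. This costs at most $4\epsilon$ for $g$ and $\epsilon$ for $c$. By (1) and (6),

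$$\big|\widetilde V^\pi(s)-v(s)+\big(V(s)-V^\pi(s)\big)\big|\le9\epsilon.$$

The returned policy maximizes $\widetilde V^\pi$ at every state among all policies on the lists. By Lemma 3, its loss is at most $47\epsilon+18\epsilon=65\epsilon$. Rounding a preference to $\Omega_0$ changes every policy's value by at most $\epsilon$, which adds $2\epsilon$.

*Sample count.* Algorithm 1 uses $\widetilde O(Sd^2H^3/\epsilon^2+Sd^2H^4+S^2d^2H^2)$ samples. Apart from probes, each core entry receives at most $3K$ samples. By Lemma 2, these total

$$3\bar nK=\widetilde O\big(S(d+H)(dH^3/\epsilon^2+dH^4)\big).$$

At most $(TR+\bar n)S|\Omega_0|M=\widetilde O(S^3dH^9/\epsilon)$ pairs are probed, each with $K_2=\widetilde O(S^2d^3H^6)$ samples. Adding the three contributions proves the bound. □

## XIII. Proof of Theorem 3

*Construction.* There are two absorbing states $+$ and $-$, and $S-2$ decision states. The base reward $r^0$ is $1$ at $+$, $0$ at $-$, and $1/2$ elsewhere. Write a joint action as $(x,y)$, with *selector* $x\in\{\pm1\}^k$ and $y\in\{\pm1\}^{N'}$, where $N'=N-k$.

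Each decision state has an unknown $\theta_s\in\{\pm1\}^{N'}$. Put $t=\langle\theta_s,y\rangle/N'$ and $\chi=160\epsilon/H^2\le1/(8H)$. Each selector is of one of two types.

- A *fast* selector moves to $\pm$ with probability $\frac12\pm\chi t$.
- A *slow* selector stays at $s$ with probability $\gamma$, and moves to $\pm$ with probability $\frac1{2H}\pm\chi(t-\gamma^2)$.

Substituting $V^0(+)=H$, $V^0(-)=0$ and $V^0(s)=H/2+\gamma H\chi$ into the Bellman equation for $r^0$ gives

$$Q^0(s,(x,y))=H/2+\gamma H\chi t$$

for both types. Its maximum is $V^0(s)$, so these are the optimal values.

For (a), take $k=0$, make the single empty selector slow, and let every objective be $r^0/2$. The game is value-decomposable because $t$ is additive.

For (b), take $k=m/2$ and make exactly one selector $x^*$ slow. The objectives are indexed by $(i,\varsigma)\in\{1,\dots,k\}\times\{\pm1\}$, and equal $\frac12r^0+\frac12\mathbf 1[x_i=\varsigma]$ at every state. Since $Q^0$ does not depend on $x$, the function $Q_w$ equals $\frac12Q^0+\frac12\sum_iw_{i,x_i}$ plus a constant depending on $w$. So this game is also value-decomposable. We query the preference $w(x^*)$ that is uniform on the objectives $(i,x_i^*)$.

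*A good policy reveals $\theta$.* At a decision state $s$, suppose that the returned policy uses a fast selector with probability $p$. Let $e_s$ be the expected fraction of coordinates in which its $y$ differs from $\theta_s$. Its expected gap is at least $\gamma H\chi e_s+p/(2k)$, and it stays at $s$ with probability $\gamma(1-p)$. By (1), its loss is at least

$$\frac{\gamma H\chi e_s+p/(2k)}{1-\gamma^2(1-p)}\ge\frac{H\chi e_s/2+p/(2k)}{2/H+p}\ge\min\Big\{40\epsilon e_s,\frac1{2k}\Big\}.$$

In case (a), $p=0$ and the terms involving $k$ are absent. Definition 1, applied at a slow pair, bounds this loss by $\epsilon/\gamma^2\le4\epsilon$. In case (b), $4\epsilon<1/(2k)$. Hence an $\epsilon$-CCS has $e_s\le0.1$ at every decision state.

*Information bound.* Flipping one coordinate of $\theta_s$ changes two transition probabilities at $s$ by $2\chi/N'$. Bounding KL divergence by chi-square divergence, one sample at $s$ contributes at most $\kappa=32H\chi^2/N'^2$. If all selectors are fast, it contributes at most $\kappa=32\chi^2/N'^2$.

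Let $\theta$ be uniform, and estimate each $\theta_s$ by drawing $y$ from the returned policy. Pair the instances that differ in one coordinate. The chain rule bounds their divergence by $\kappa$ times the expected number of samples at the affected state. Averaging over states and coordinates, Pinsker's and Jensen's inequalities show that the expected fraction of wrong coordinates is at least

$$\frac12\Big(1-\sqrt{\frac{n\kappa}{2(S-2)}}\Big).$$

An expected fraction of at most $0.3$ therefore requires

$$n\ge0.32\,(S-2)/\kappa.\tag{13}$$

For (a), the expected fraction is at most $0.1+0.1$, and (13) gives the claim.

For (b), suppose that $n\le2^k/10$. Run the algorithm on the game in which all selectors are fast. Draw $x^*$ uniformly and independently, and decode from the policy for $w(x^*)$. The rewards are the same as in the game where only $x^*$ is slow. The runs on the two games can thus be coupled to agree unless $x^*$ is sampled, which has probability at most $n/2^k\le0.1$. So the expected fraction of errors in the all-fast game is at most $0.3$. Applying (13) with the smaller $\kappa$ and $N'\ge N/2$ gives $n\ge cSN^2H^4/\epsilon^2$. □
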